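# A sublinear Gauss-Newton method and a polynomial lower bound for nonsingular square systems under a center condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of reaching the region of quadratic convergence in convex composite and fixed point problems. The inner map $F$ is assumed to be one-to-one on a ball around the starting point, with a Lipschitz derivative satisfying $\|F'(x)^{-1}\|\le\beta$. The standard bounds for damped methods are linear in the Kantorovich number $h$. We show that a center condition $\beta\|F'(x)-F'(x_0)\|\le\kappa$, with $\kappa\ge1$ arbitrary, lowers the exponent. A recursive Gauss-Newton method needs at most $6h^{1-1/(128\kappa)^2}$ Jacobians in Euclidean space of any dimension, without monotonicity or higher smoothness. Conversely, if $\kappa$ exceeds an absolute constant and the dimension is large, every randomized algorithm that evaluates $F$ and its derivatives in the ball needs $\kappa^{-5}h^{1-5/\ln\kappa}$ evaluations in the worst case to halve the residual. Hence, for each large fixed $\kappa$, the optimal dimension-free exponent lies strictly between 0 and 1, and it tends to 1 as $\kappa\to\infty$. Its exact value is not determined.

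**MSC:** 65H10; 65J15; 47J25; 49M15; 90C60

**Keywords:** fixed point; Gauss-Newton method; center-Lipschitz condition; semi-local convergence; oracle complexity

## 1 Introduction

This paper deals with the minimization of $\phi(F(x))$, where $\phi$ is convex and $F$ is smooth, in the case where $F'(x)$ is invertible. Square systems of equations and fixed point problems with nonsingular linearizations are of this form.

The convergence theory of the Gauss-Newton method for such problems was developed by Robinson [1], Burke and Ferris [2] and Li and Ng [3]. Let $\beta$ bound $\|F'(x)^{-1}\|$, let $L$ be a Lipschitz constant of $F'$, and let $\eta$ be $\beta$ times the initial residual. The semi-local theorems require the Kantorovich number $h=\beta L\eta$ to be below a constant.

Argyros, Cho and Hilout [4] (see also [5]) refined this theory with the center-Lipschitz constant $L_0$, which can be far smaller than $L$. They also proposed running the modified method, whose Jacobian is frozen at $x_0$, as a predictor until the Gauss-Newton method can take over [4, Remark 4.2(3)]. That predictor requires $h_0=\beta L_0\eta\le1/2$. We ask what a center condition is worth when it is not small.

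For large $h$, the methods of Nesterov [6] and of Polyak and Tremba [7] reach the region of quadratic convergence in $O(h)$ steps. Better rates are known when $F$ is monotone [8]. Without such structure, the dimension-free bounds known to us are linear in $h$ once $h_0$ exceeds a constant. Yudin and Gasnikov [9] recently proved lower bounds for methods whose steps lie in the row spaces of the Jacobians already evaluated. For a nonsingular square Jacobian, that condition places no restriction on the step.

We use the condition $\beta\|F'(x)-F'(x_0)\|\le\kappa$ on the ball of radius $2\eta$ around $x_0$. It follows from the center-Lipschitz condition with $\kappa=\max\{1,2h_0\}$. It also follows, with $\kappa=2K$, from a bound $\beta\|F'(x)\|\le K$ on the condition number. For maps that are one-to-one on this ball we prove two results.

- **(A)** In Hilbert space, $6h^{1-1/(128\kappa)^2}$ Jacobians suffice to reach the region of quadratic convergence (Theorem 4.1). Analogous bounds hold in uniformly convex spaces of power type and for globally strongly regular inclusions (Theorem 5.1).
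- **(B)** If $\kappa$ exceeds an absolute constant, then in high dimension every randomized algorithm querying in the ball needs $\kappa^{-5}h^{1-5/\ln\kappa}$ evaluations in the worst case to halve the residual (Theorem 6.1).

So a center condition of any size saves a power of $h$, but a large one cannot reduce the cost to a power of $\log h$.

The method in (A) applies the secant predictor of numerical continuation [10] recursively, on all dyadic scales. Its analysis uses the known principle that a Lipschitz curve in a uniformly convex space is almost straight on most dyadic intervals; see Pisier [11], Jones [12] and Bates *et al.* [13]. The proof of (B) follows the scheme of Nemirovski and Yudin [14] and Carmon *et al.* [15], in which a chain of coordinates is hidden by a random rotation. Its new ingredient is an arbitrarily long chain that is a diffeomorphism of bounded distortion.

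Section 2 states the hypotheses and the algorithm, and Section 3 collects auxiliary results. The semi-local analysis is given in Section 4 and extended to inclusions in Section 5. Section 6 contains the lower bound.

## 2 Center conditions and a recursive Gauss-Newton algorithm

Let $X$ and $Y$ be real Banach spaces. The main case is $X=Y=\mathbb R^l$ with the Euclidean norm. Consider

$$\min_x\ \phi\big(F(x)\big),\tag{2.1}$$

where $\phi:Y\to\mathbb R$ is convex and $\mathcal C=\operatorname{argmin}\phi$ is nonempty. Fix a starting point $x_0$, put $y_0=F(x_0)$, and choose $y^\star\in\mathcal C$, for instance a point nearest to $y_0$. Every solution of

$$F(x)=y^\star\tag{2.2}$$

solves (2.1). Fixed points of a map $\Psi$ correspond to $F(x)=\Psi(x)-x$ and $\mathcal C=\{0\}$.

We write $U(x,r)$ for the open ball with center $x$ and radius $r$. Given $\beta,L>0$, put

$$\eta=\beta\|y_0-y^\star\|,\qquad h=\beta L\eta,\qquad U=U(x_0,2\eta).\tag{2.3}$$

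**Definition 2.1** Let $F:U\to Y$ be Fréchet differentiable and let $\kappa\ge1$. We say that $F$ satisfies the conditions (C) if:

- (C1) $F$ is one-to-one on $U$, and $F'(x)$ is invertible with $\|F'(x)^{-1}\|\le\beta$ for all $x\in U$;
- (C2) $\|F'(x)-F'(x')\|\le L\|x-x'\|$ for all $x,x'\in U$;
- (C3) $\beta\|F'(x)-F'(x_0)\|\le\kappa$ for all $x\in U$.

**Remark 2.2** (1) Under (C1), $x_0$ is a quasi-regular point in the sense of [3], with the constant bound function $\beta$. If $F$ is continuously differentiable with $\|F'(x)^{-1}\|\le\beta$ on all of $\mathbb R^l$, then it is one-to-one by Hadamard's theorem [16].

(2) The center $L_0$-average condition of [4, 17] reads $\|F'(x)-F'(x_0)\|\le\int_0^{\|x-x_0\|}L_0(u)\,du$. It implies (C3) with
$$\kappa=\max\Big\{1,\ \beta\int_0^{2\eta}L_0(u)\,du\Big\}.$$

The procedure $\operatorname{Track}(x,a,b)$ below turns an approximate solution $x$ of $F(x)=a$ into an approximate solution of $F(x)=b$. We call $r=\|b-a\|$ the *length* of the call.

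**Algorithm (RGN):** $(\beta,L,\kappa,x_0,y^\star)$

Put $A=F'(x_0)$ and output $\operatorname{Track}(x_0,y_0,y^\star)$, where $\operatorname{Track}(x,a,b)$ is defined as follows.

1. If $\beta^2Lr\le1/2$, return $x-F'(x)^{-1}(F(x)-b)$. Such a call is *terminal*.
2. Otherwise put $c=(a+b)/2$, compute $u=\operatorname{Track}(x,a,c)$, and predict $z=2u-x$.
3. If $z\in U$, choose $d$ with $p(d)\le2\inf p$ and put $z'=z+d$, where
$$p(d)=\|F(z)+Ad-b\|+\frac\kappa\beta\|d\|.\tag{2.4}$$
4. If $z,z'\in U$ and $\|F(z')-b\|\le r/8$, the prediction is *accepted*: return $\operatorname{Track}(z',F(z'),b)$. Otherwise it is *rejected*: return $\operatorname{Track}(u,c,b)$.

**Remark 2.3** Step 3 is a regularized step of the modified Gauss-Newton method. A suitable $d$ always exists, because $\inf p=0$ forces $p(0)=0$. In Hilbert spaces one may take

$$d=-\big(A^*A+(\kappa/\beta)^2I\big)^{-1}A^*\big(F(z)-b\big).$$

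This $d$ minimizes the sum of the squares of the two terms in (2.4), so $p(d)\le\sqrt2\inf p$. The operator to be inverted is the same throughout the run.

## 3 Background on regularity and uniform convexity

**Definition 3.1** Let $q\ge2$ and $0<\gamma\le1$. The space $X$ is *$(q,\gamma)$-uniformly convex* if

$$\Big\|\frac{v_1+v_2}2\Big\|^q+\gamma\Big\|\frac{v_1-v_2}2\Big\|^q\le\frac{\|v_1\|^q+\|v_2\|^q}2\qquad\text{for all }v_1,v_2\in X.\tag{3.1}$$

Hilbert spaces satisfy (3.1) with $(q,\gamma)=(2,1)$. The spaces $L^p$ satisfy it with $(p,1)$ for $2\le p<\infty$ and with $(2,p-1)$ for $1<p\le2$; see [18]. Every superreflexive space has an equivalent norm satisfying (3.1) for some $q$ and $\gamma$ [11].

Replacing $F$ by $x\mapsto\beta^2L\,F(x/(\beta L))$, and rescaling $x_0$ and $y^\star$ accordingly, preserves $h$, $\kappa$ and the course of (RGN). In the proofs of Sections 3–5 we therefore assume

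$$\beta=L=1,\qquad\eta=\|y_0-y^\star\|=h.\tag{3.2}$$

**Lemma 3.2** *Assume* (C) *and* (3.2). *Then $F(U)$ contains $V=U(y_0,2h)$, and the inverse $G:V\to U$ of $F$ is 1-Lipschitz.*

*Proof* Let $y\in V$. The vector field $F'(x)^{-1}(y-y_0)$ is Lipschitz on $U$ and has norm at most $\|y-y_0\|<2h$. Its trajectory from $x_0$ therefore exists in $U$ for $0\le t\le1$. Along this trajectory $F(x(t))=y_0+t(y-y_0)$, so $y\in F(U)$. Since $F$ is one-to-one, the inverse function theorem shows that $G$ is differentiable with $\|G'\|\le1$. The claim follows because $V$ is convex. □

**Lemma 3.3** *Assume* (C) *and* (3.2), *and let $b\in V$.*

(1) *If $x\in U$ and $x^+=x-F'(x)^{-1}(F(x)-b)$, then $\|x^+-G(b)\|\le\frac12\|x-G(b)\|^2$.*

(2) *Let $z\in U$, let $\Delta=\|z-G(b)\|$, and let $z'$ be given by Step 3. Then $\|z'-z\|\le4\Delta$. If $z'\in U$, then also $\|F(z')-b\|\le4\kappa\Delta$.*

*Proof* Part (1) follows from (C1), (C2) and the identity
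$$x^+-G(b)=F'(x)^{-1}\big[F(G(b))-F(x)-F'(x)(G(b)-x)\big].$$

For (2), note that $F-A$ is $\kappa$-Lipschitz on $U$ by (C3). Hence $p(G(b)-z)\le2\kappa\Delta$, and so $p(d)\le4\kappa\Delta$. This gives $\|d\|\le4\Delta$. If $z'\in U$, the same Lipschitz bound gives $\|F(z')-b\|\le p(d)$. □

## 4 Semi-local convergence analysis for (RGN)

Define

$$\delta(\kappa)=\frac{\gamma}{4(64\kappa)^q}.\tag{4.1}$$

In Hilbert space, $\delta(\kappa)=1/(128\kappa)^2$.

**Theorem 4.1** *Let $X$ be $(q,\gamma)$-uniformly convex, let $F$ satisfy* (C), *and let $h\ge1$. Then* (2.2) *has a unique solution $x^\star$ in $U$. The algorithm* (RGN) *is well defined, evaluates $F$ and $F'$ only in $U$, and makes*

$$N\le6h^{1-\delta(\kappa)}\tag{4.2}$$

*terminal calls. It uses at most $N$ values of $F'$, at most $3N-2$ values of $F$ and at most $N-1$ subproblems* (2.4). *Starting from its output $\bar x_0$, the iterates $\bar x_{n+1}=\bar x_n-F'(\bar x_n)^{-1}(F(\bar x_n)-y^\star)$ remain in $U$ and satisfy*

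$$\|\bar x_n-x^\star\|\le\frac2{\beta L}\,4^{-2^n}\qquad\text{for all }n\ge0.\tag{4.3}$$

*Proof* Assume (3.2) and put $x^\star=G(y^\star)$. Say that a call $\operatorname{Track}(x,a,b)$ of length $r$ is *admissible* if

$$r\le h,\qquad\max\{\|a-y_0\|,\|b-y_0\|\}+\frac r7\le\frac{8h}7,\qquad\|x-G(a)\|\le\frac12.\tag{4.4}$$

The initial call is admissible. In an admissible call the segment $[a,b]$ lies in $V$, and $G$ maps it into the closed ball of radius $8h/7$ around $x_0$. In particular $x\in U$, since $8h/7+1/2<2h$.

*Step 1: correctness.* We claim that an admissible call makes only admissible calls and returns a point within $1/2$ of $G(b)$. Each subcall has length at most $r/2$, so we may use induction on the least integer $k\ge0$ with $r\le2^{k-1}$.

If $k=0$, the call is terminal and $\|x-G(b)\|\le1$, so Lemma 3.3(1) gives the claim.

Let $k\ge1$. The call $\operatorname{Track}(x,a,c)$ is admissible, so $\|u-G(c)\|\le1/2$. Hence $\operatorname{Track}(u,c,b)$ is admissible too. If the prediction is accepted, put $a'=F(z')$ and $r'=\|a'-b\|\le r/8$. Then

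$$\max\{\|a'-y_0\|,\|b-y_0\|\}+\frac{r'}7\le\|b-y_0\|+\frac{8r'}7\le\frac{8h}7.$$

Thus $a'\in V$, and $z'=G(a')$ because $F$ is one-to-one. So $\operatorname{Track}(z',a',b)$ is admissible, and the claim follows.

The same induction shows that the number $N(x,a,b)$ of terminal calls generated by an admissible call satisfies

$$N(x,a,b)\le2^k\le\max\{1,4r\}.\tag{4.5}$$

The output satisfies $\|\bar x_0-x^\star\|\le1/2$. Lemma 3.3(1) now gives (4.3) by induction, and all $\bar x_n$ lie in $U$.

*Step 2: a rejection forces the solution curve to bend.* For an admissible nonterminal call, put

$$v_1=\frac{G(c)-G(a)}{r/2},\qquad v_2=\frac{G(b)-G(c)}{r/2},\qquad v=\frac{v_1+v_2}2=\frac{G(b)-G(a)}r.$$

These vectors have norm at most 1. Since $\|x-G(a)\|\le1/2$ and $\|u-G(c)\|\le1/2$, we have

$$\Delta=\|z-G(b)\|\le\|2G(c)-G(a)-G(b)\|+\frac32=r\Big\|\frac{v_1-v_2}2\Big\|+\frac32.\tag{4.6}$$

Suppose that $\Delta\le r/(32\kappa)$. Then $z\in U$, and Lemma 3.3(2) gives $\|z'-x_0\|\le8h/7+5h/32<2h$. It follows that $\|F(z')-b\|\le r/8$, so the prediction is accepted.

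Put $r_0=96\kappa$. By (4.6), a rejection in a call of length $r\ge r_0$ therefore implies

$$\Big\|\frac{v_1-v_2}2\Big\|>\frac1{32\kappa}-\frac3{2r_0}=\frac1{64\kappa}.\tag{4.7}$$

*Step 3: a majorizing function for the cost.* Put
$$\delta=\delta(\kappa),\qquad\omega=1-\delta,\qquad D=\tfrac43r_0^\delta,\qquad\Phi(v)=4-\|v\|^q.$$
Then $3\le\Phi\le4$ on the unit ball. We prove, by the same induction as in Step 1, that every admissible call of length $r\ge r_0/8$ satisfies

$$N(x,a,b)\le D\,r^\omega\,\Phi\Big(\frac{G(b)-G(a)}r\Big).\tag{4.8}$$

If $r_0/8\le r\le r_0$, then (4.5) gives $N(x,a,b)\le4r\le3Dr^\omega$, as required. So let $r>r_0$.

Suppose first that the prediction is rejected. By (3.1) and (4.7),
$$\Phi(v_1)+\Phi(v_2)\le2\big(\Phi(v)-4\delta\big)\le2(1-\delta)\Phi(v).$$
Applying the induction hypothesis to the two halves, we obtain
$$N(x,a,b)\le D(r/2)^\omega\big(\Phi(v_1)+\Phi(v_2)\big)\le2^\delta(1-\delta)Dr^\omega\Phi(v)\le Dr^\omega\Phi(v).$$

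Suppose next that the prediction is accepted. The first subcall contributes at most $4D(r/2)^\omega$. The second has length $r'\le r/8$ and contributes at most $4D(r/8)^\omega$. For $r'\ge r_0/8$ this is the induction hypothesis. For $r'<r_0/8$ it follows from (4.5), since $4(r_0/8)\le3D(r_0/8)^\omega$. As $8^\delta\le6/5$, we obtain
$$N(x,a,b)\le4Dr^\omega\big(2^{-\omega}+8^{-\omega}\big)\le4Dr^\omega\cdot\tfrac58\cdot8^\delta\le3Dr^\omega.$$
This proves (4.8).

*Step 4: the total cost.* Apply (4.8) to the initial call if $h\ge r_0/8$, and apply (4.5) otherwise. In both cases $N\le\frac{16}3r_0^\delta h^\omega$. Since $\delta\le2^{-14}\kappa^{-2}$, we have $r_0^\delta\le\exp(96/2^{14})<9/8$, and (4.2) follows.

Every nonterminal call has exactly two subcalls, so there are $N-1$ nonterminal calls. Each uses at most two values of $F$ and one subproblem. Each terminal call uses one value of $F$ and one of $F'$, and the first of them is made at $x_0$. □

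**Corollary 4.2** *Let $X$ be a Hilbert space and let $h\ge1$. Suppose that* (C1) *and* (C2) *hold, and that $\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|$ on $U$, where $h_0=\beta L_0\eta\ge1/2$. Then* (RGN) *with $\kappa=2h_0$ produces a point satisfying* (4.3) *after at most $6h^{1-1/(256h_0)^2}$ evaluations of $F'$.*

*Proof* The condition (C3) holds with $\kappa=2h_0$. □

**Remark 4.3** (1) In Hilbert space, the gain $h^{\delta(\kappa)}$ over a linear bound is unbounded whenever $\kappa=o(\sqrt{\ln h})$. The constant 128 has not been optimized. The result concerns the order of growth, and we make no claim about practical speed.

(2) The proof uses the fact that an accepted prediction is corrected back to the same curve $G([a,b])$. For this reason it does not cover general quasi-regular points, where $F'(x)$ may have a kernel.

## 5 Strongly regular inclusions

Let $\mathcal N:X\rightrightarrows Y$ be a set-valued map, and consider

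$$y^\star\in F(x)+\mathcal N(x).\tag{5.1}$$

Variational inequalities and Karush-Kuhn-Tucker systems have this form. We assume a global, uniform version of Robinson's strong regularity [19]:

- (C1′) the inverse of $F+\mathcal N$ and, for every $x\in X$, the inverse of $u\mapsto F'(x)u+\mathcal N(u)$ are single-valued $\beta$-Lipschitz maps from $Y$ to $X$.

Choose $y_0\in F(x_0)+\mathcal N(x_0)$, define $h$ by (2.3), and change (RGN) in three places.

- Step 1 returns the Josephy-Newton point [20], that is, the solution $x^+$ of $b\in F(x)+F'(x)(x^+-x)+\mathcal N(x^+)$.
- In Step 3, $z'$ is the solution of $b\in F(z)+A(z'-z)+\mathcal N(z')$.
- In Step 4, $F(z')$ is replaced by $a'=b+F(z')-F(z)-A(z'-z)$.

All tests of membership in $U$ are dropped.

**Theorem 5.1** *Let $X$ be $(q,\gamma)$-uniformly convex and let $h\ge1$. Suppose that* (C1′) *holds and that* (C2) *and* (C3) *hold on all of $X$. Then the modified algorithm makes at most $6h^{1-\delta(\kappa^2)}$ terminal calls. The Josephy-Newton iterates started at its output satisfy* (4.3), *where $x^\star$ is the solution of* (5.1).

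*Proof* Rescale $F$ and $\mathcal N$ so that (3.2) holds, and put $G=(F+\mathcal N)^{-1}$. Let $S$ be $F'(x)$ or $A$, and let $x^+$ solve $b\in F(x)+S(x^+-x)+\mathcal N(x^+)$. With $\bar x=G(b)$, we have
$$x^+=(S+\mathcal N)^{-1}\big(b-F(x)+Sx\big),\qquad\bar x=(S+\mathcal N)^{-1}\big(b-F(\bar x)+S\bar x\big).$$
Hence $\|x^+-\bar x\|\le\|F(\bar x)-F(x)-S(\bar x-x)\|$.

For $S=F'(x)$, this yields the estimate of Lemma 3.3(1). For $S=A$ and $x=z$, it yields $\|z'-G(b)\|\le\kappa\Delta$. Therefore $\|z'-z\|\le2\kappa\Delta$ and $\|a'-b\|\le2\kappa^2\Delta$, so a prediction is accepted whenever $\Delta\le r/(32\kappa^2)$. Moreover $a'\in F(z')+\mathcal N(z')$, that is, $z'=G(a')$.

The proof of Theorem 4.1 now applies with $\kappa^2$ in place of $\kappa$. □

## 6 A lower bound for all algorithms

In this section $X=Y=\mathbb R^l$ is Euclidean, $x_0=0$ and $y^\star=0$. An *algorithm* is given $l,\beta,L,\eta,\kappa$ and chooses points $x_1,x_2,\ldots\in U$. At $x_j$ it receives $F(x_j)$ and $F'(x_j)$. Each point is a measurable function of a random seed and of the earlier answers. Computation is otherwise unrestricted.

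Let $N(\kappa,h)$ be the least $N$ for which some algorithm has the following property. For every $l$ and every $F$ satisfying (C) with $\beta L\eta=h$, with probability at least $1/2$ there is $j\le N$ with $\|F(x_j)\|\le\frac12\|F(0)\|$.

**Theorem 6.1** *There is an absolute constant $\kappa_0>e^5$ such that, for all $\kappa\ge\kappa_0$ and $h\ge1$,*

$$\kappa^{-5}\,h^{1-5/\ln\kappa}\ \le\ N(\kappa,h)\ \le\ 18\,h^{1-1/(128\kappa)^2}.\tag{6.1}$$

*The lower bound holds already for $C^\infty$ diffeomorphisms of $\mathbb R^l$ with $\beta\|F'(x)\|\le\kappa$ and $l=O(h^4)$, even if each answer contains all derivatives of $F$.*

The hard map is a composition of many planar maps. Each of them bends a strip without stretching it across its width. This prevents the distortions of different scales from multiplying.

**Lemma 6.2** *There is an absolute constant $c_0\ge1$ such that, for each $\alpha\ge1$, some $C^\infty$ map $T=(T_1,T_2):\mathbb R^2\to\mathbb R^2$ has the following properties.*

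(1) *$\|T'\|$, $\|(T')^{-1}\|$ and $\|T''\|$ are at most $c_0\alpha$ everywhere.*

(2) *$T(u,v)=(u,v)$ if $|u|\le\alpha$ and $|v|\le1$.*

(3) *If $|u|\le\alpha$, then $T'(u,v)=O\operatorname{diag}(1,\sigma)$, where $O$ is a rotation and $1\le\sigma\le c_0\alpha$. In this case also $\min\{|v|,1\}\le|T_2(u,v)|\le2\alpha+4$.*

(4) *If $|v|\ge3$, then $T'(u,v)=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$.*

(5) *$|T_1(u,v)|\le|v|+\alpha+3$ everywhere.*

*Proof* Fix a nondecreasing $C^\infty$ function $\zeta$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Define
$$\theta(v)=\tfrac\pi2\zeta(|v|-1),\qquad s(v)=v\big(1-\zeta(|v|-2)\big),$$
$$\psi(u)=\zeta(|u|-\alpha),\qquad\chi(u)=\int_0^u\big(1-\zeta(|w|-\alpha-1)\big)\,dw.$$
These functions and $|\theta'|$ are smooth, and $|\chi|\le\alpha+2$. Fix an absolute constant $\varepsilon\in(0,1/4]$ such that $\varepsilon|\psi'(u)s(v)|\le1/4$ and $\varepsilon|s'(v)|\le1/4$ for all $u,v$. Put
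$$\nu=(\cos\theta,-\sin\theta),\qquad\tau=(\sin\theta,\cos\theta),\qquad\Lambda(v)=\int_0^v\big(1+(\alpha+2)|\theta'(w)|\big)\tau(w)\,dw,$$
and
$$T(u,v)=\Lambda(v)+\chi(u)\nu(v)+\big(\varepsilon\psi(u)s(v),\ \chi(u)-u\big).\tag{6.2}$$

Let $\sigma=1+(\alpha+2)|\theta'|-\chi\theta'$, so that $\sigma\ge1$. Since $\nu'=-\theta'\tau$, we have
$$\partial_uT=\chi'\nu+(\varepsilon\psi's,\ \chi'-1),\qquad\partial_vT=\sigma\tau+(\varepsilon\psi s',\ 0).\tag{6.3}$$

If $|u|\le\alpha+1$, then $\chi'=1$ and
$$\det T'=\sigma(1+\varepsilon\psi's\cos\theta)+\varepsilon\psi s'\sin\theta\ge\tfrac12.$$
If $|u|\ge\alpha+1$, then $\psi=1$, $\psi'=0$ and
$$\det T'=\chi'(\sigma+\varepsilon s'\sin\theta)+(1-\chi')(\sigma\sin\theta+\varepsilon s').$$
This is a convex combination of two numbers that are at least $\varepsilon$, because $s'=1$ for $|v|\le2$ and $\sin\theta=1$ for $|v|\ge2$. So $\det T'\ge\varepsilon$ everywhere. By (6.3), $T'$ and $T''$ are $O(\alpha)$. In the plane $\|(T')^{-1}\|=\|T'\|/\det T'$, and (1) follows.

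Properties (2), (4) and the first part of (3) can be read off from (6.2) and (6.3). Integration in (6.2) gives
$$T_1=\int_0^v\sin\theta\,dw+(\alpha+2)(1-\cos\theta)\operatorname{sgn}v+\chi\cos\theta+\varepsilon\psi s,$$
which implies (5). For $|u|\le\alpha$ it gives
$$T_2=\int_0^v\cos\theta\,dw+\big((\alpha+2)\operatorname{sgn}v-u\big)\sin\theta.$$
Neither term has the sign opposite to $v$, and the modulus of the integral lies between $\min\{|v|,1\}$ and 2. This proves the rest of (3). □

A *gate of type $(\alpha,\lambda)$* applies the map $p\mapsto\lambda T(p/\lambda)$ to an ordered pair of entries of a vector. It writes the two results into the same two positions and leaves the other entries unchanged.

Fix an integer $B\ge2$ and put

$$H=24c_0^2B,\qquad R_k=3\big(8(B+1)\big)^k,\qquad m_0=1,\qquad m_{k+1}=B(m_k+1)+1.\tag{6.4}$$

We define compositions of gates $\Gamma_k:\mathbb R^{m_k}\to\mathbb R^{m_k}$. The first component of $\Gamma_k$ is called its *signal*. Let $\Gamma_0$ be the identity. Given $\Gamma_k$, put $R=R_k$ and write a point of $\mathbb R^{m_{k+1}}$ as
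$$(z_1,\xi^1,z_2,\xi^2,\ldots,z_B,\xi^B,z_{B+1}),\qquad z_i\in\mathbb R,\quad\xi^i\in\mathbb R^{m_k}.$$
The $i$th *group* is $(z_i,\xi^i)$ for $i\le B$, and $z_{B+1}$ alone for $i=B+1$. The map $\Gamma_{k+1}$ consists of three stages.

- (a) Apply $\Gamma_k$ to each $\xi^i$. Let $t_i$ be the resulting signal.
- (b) For $i\le B$, apply a gate of type $(1,R)$ to $(t_i,z_i)$. Let $w_i$ be its second output, which occupies the position of $z_i$. Put $w_{B+1}=z_{B+1}$.
- (c) Put $a_1=w_1$. For $i=1,\ldots,B$ in turn, apply a gate of type $(24i,R/3)$ to $(a_i,w_{i+1})$. Let $a_{i+1}$ be its first output, which occupies position 1.

The signal of $\Gamma_{k+1}$ is $a_{B+1}$. By Lemma 6.2(5), $|a_{i+1}|\le|w_{i+1}|+8iR+R$. By Lemma 6.2(3), $|t_i|\le R$ implies $|w_i|\le6R$. Hence

$$|a_i|\ge8iR\ \Longrightarrow\ |w_i|\ge7R\quad(i\le B+1),\qquad\quad|w_i|\ge7R\ \Longrightarrow\ |t_i|>R\quad(i\le B).\tag{6.5}$$

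**Lemma 6.3** *Let $k\ge0$, $m=m_k$ and $\xi\in\mathbb R^m$.*

(1) *If the signal of $\Gamma_k(\xi)$ has modulus at least $R_k$, then $|\xi_m|>1$. In this case the first row of $\Gamma_k'(\xi)$ is $e_m^T$ and its last column is $e_1$.*

(2) *Let $1\le j\le m$, and suppose that $|\xi_p|\le1$ for all $p\ge j$. Then, in the evaluation of $\Gamma_k(\xi)$, every gate that involves a position greater than $j$ leaves its input unchanged. In particular, $\Gamma_k(\xi)=\xi$ if $j=1$.*

(3) *The singular values of $\Gamma_k'(\xi)$ lie in $[1/H,H]$.*

(4) *$\|\Gamma_k''(\xi)\|\le H^6$.*

*Proof* All assertions are clear for $k=0$. For (1)–(3) we pass from $k$ to $k+1$.

(1) If $|a_{B+1}|\ge R_{k+1}=8(B+1)R$, then $|z_{B+1}|\ge7R$ by (6.5). Only the last gate involves $z_{B+1}$, and Lemma 6.2(4) applies to that gate.

(2) For the gates of stage (a), this is the induction hypothesis.

A gate of stage (b) involves the first two positions of a group. If the second of them exceeds $j$, then all entries of the group have modulus at most 1. Stage (a) leaves such a group unchanged, and Lemma 6.2(2) applies.

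The $i$th gate of stage (c) involves position 1 and the position of $z_{i+1}$. If the latter exceeds $j$, then the last entry of $\xi^i$ has modulus at most 1. So $|t_i|<R$ by (1), and $|a_i|<8iR$ by (6.5). Also $|w_{i+1}|=|z_{i+1}|\le1\le R/3$. Again Lemma 6.2(2) applies.

(3) Call an output of a map *isolated* at a given point if the Jacobian there, after permutations of rows and columns, is a direct sum $M\oplus M'$ of square matrices with two properties: the row of that output belongs to $M$, and the singular values of $M$ lie in $[1/c_0,c_0]$. The matrix $M'$ may be empty. Recall that the singular values of a direct sum are those of its summands.

Consider the $i$th group after stage (b), where $i\le B$.

- If $|t_i|<R$, then by Lemma 6.2(3) its Jacobian is an orthogonal matrix times $(\sigma)\oplus\Gamma_k'(\xi^i)$, with $1\le\sigma\le c_0$. If in addition $|w_i|<R$, then $|z_i|<R$. The gate is then locally the identity, so $w_i$ is isolated.
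- If $|t_i|\ge R$, then by (1) its Jacobian is $T'\oplus M'$ up to permutations, where $M'$ is a direct summand of $\Gamma_k'(\xi^i)$. So $w_i$ is isolated.

In both cases the singular values lie in $[1/H,H]$. Together with (6.5), this also shows that

$$w_i\text{ is isolated within its group whenever }|w_i|<R\text{ or }|w_i|\ge7R.\tag{6.6}$$

For $i=B+1$, (6.6) is trivial.

Let $J_i$ be the Jacobian of the map on the first $i$ groups at the moment when $a_i$ has been formed. We show by induction on $i$ that its singular values lie in $[1/H,H]$, and that $a_i$ is isolated whenever $|a_i|\ge8iR$. For $i=1$ this has just been proved.

Let $J$ be the Jacobian of group $i+1$ after stage (b). Then $J_{i+1}$ arises from $J_i\oplus J$ by applying the Jacobian of the $i$th gate to two rows. There are three cases.

- *$|w_{i+1}|\ge R$.* By Lemma 6.2(4), the gate exchanges two rows and changes one sign. The singular values are unchanged, and $a_{i+1}$ is isolated if $w_{i+1}$ was.
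- *$|w_{i+1}|<R$ and $|a_i|\le8iR$.* By (6.6), $w_{i+1}$ is isolated, with some block $M$. By Lemma 6.2(3), the gate multiplies one row of $M$ by a factor $\sigma\in[1,24c_0B]$ and then applies an orthogonal matrix. Only the singular values coming from $M$ change, and they stay in $[1/H,H]$.
- *$|w_{i+1}|<R$ and $|a_i|>8iR$.* Both inputs are isolated, with blocks $M_1$ in $J_i$ and $M_2$ in $J$. The gate acts within $M_1\oplus M_2$. By Lemma 6.2(1), the singular values of the new block lie in $[1/H,H]$.

If $|a_{i+1}|\ge8(i+1)R$, then $|w_{i+1}|\ge7R$ by (6.5). We are then in the first case, and $a_{i+1}$ is isolated by (6.6). This completes the induction on $i$ and proves (3).

(4) Gates in different copies of a map $\Gamma_j$ act on disjoint positions. We may therefore write $\Gamma_k$ as a composition of layers $P_1,P_2,\ldots$, applied in this order, each consisting of gates on disjoint positions. For each $j<k$ there are $B+1$ layers: one for stage (b) and $B$ for stage (c) of all copies of $\Gamma_{j+1}$. By Lemma 6.2(1), each of them satisfies $\|P''\|\le72c_0B/R_j\le3H/R_j$. Hence
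$$\sum_p\sup\|P_p''\|\le2(B+1)H\le H^2.$$

Let $S_p=P_p\circ\cdots\circ P_1$, with $S_0$ the identity. The proof of (3) shows that the singular values of every $S_p'$ lie in $[1/H,H]$. The composition of the layers after $P_p$ has Jacobian $\Gamma_k'(S_p')^{-1}$, of norm at most $H^2$. The chain rule gives
$$\Gamma_k''=\sum_p\Gamma_k'(S_p')^{-1}\,P_p''\big(S_{p-1}'\,\cdot\,,\,S_{p-1}'\,\cdot\,\big),$$
and therefore $\|\Gamma_k''\|\le H^2\cdot H^2\cdot H^2$. □

*Proof of Theorem 6.1* For the upper bound, run (RGN) and then query $\bar x_0$ and $\bar x_1$. By Theorem 4.1, this takes at most $3N\le18h^{1-\delta(\kappa)}$ queries. Under the normalization (3.2), the estimate (4.3) gives
$$\|F(\bar x_1)\|\le\tfrac12\|\bar x_1-\bar x_0\|^2\le\tfrac12\big(\tfrac58\big)^2<\tfrac12\|F(0)\|.$$

We turn to the lower bound.

*Choice of parameters.* Let $B$ be the largest integer for which $H=24c_0^2B$ satisfies $2H^2\le\kappa$. Then $\ln(12B)/\ln\kappa\to1/2$ as $\kappa\to\infty$. Since $2\ln12<5$, we can choose $\kappa_0$ so that $\kappa\ge\kappa_0$ implies
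$$B\ge2,\qquad\vartheta:=\frac{\ln12}{\ln(12B)}\le\frac5{\ln\kappa}.$$

If $h<6H^8$, then $h<\kappa^4$, so the left side of (6.1) is less than 1 and there is nothing to prove. Otherwise, let $n\ge0$ be the largest integer with $6H^8(12B)^n\le h$. Put $\Gamma=\Gamma_n$, $m=m_n$ and $R=R_n\le3(12B)^n$. The maximality of $n$ gives $(12B)^n>h/(72BH^8)\ge h/\kappa^5$. Hence

$$m\ge B^n=\big((12B)^n\big)^{1-\vartheta}\ge\kappa^{-5}h^{1-5/\ln\kappa}.\tag{6.7}$$

Set
$$\beta=H,\qquad\eta=2HR,\qquad L=\frac h{\beta\eta}\ge H^6,\qquad l=m+\lceil16m^2\eta^2\rceil.$$
Since $m\le R\le\eta\le h$, we have $l=O(h^4)$.

*The hard maps.* For an $l\times m$ matrix $Q$ with orthonormal columns $Q_1,\ldots,Q_m$, define

$$F_Q(x)=x+Q\big(\Gamma(Q^Tx)-Q^Tx\big)-2RQ_1.\tag{6.8}$$

Up to an additive constant, $F_Q$ is orthogonally conjugate to the direct sum of $\Gamma$ and an identity map. By Lemma 6.3,
$$F_Q(0)=-2RQ_1,\qquad\|F_Q'\|\le H,\qquad\|(F_Q')^{-1}\|\le H,\qquad\|F_Q''\|\le H^6.$$
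Hadamard's theorem shows that $F_Q$ is a diffeomorphism of $\mathbb R^l$. Since $2H^2\le\kappa$, it satisfies (C) with the parameters above, and also $\beta\|F_Q'\|\le\kappa$.

For $1\le j\le m$, consider the open set
$$\Omega_j=\{x:\ |\langle Q_i,x\rangle|<1\text{ for all }i\ge j\}.$$
If $x\in\Omega_j$, then the signal of $\Gamma(Q^Tx)$ has modulus less than $R$, by Lemma 6.3(1). Hence $\langle Q_1,F_Q(x)\rangle<-R$, and

$$\|F_Q(x)\|>\tfrac12\|F_Q(0)\|\qquad\text{for all }x\in\Omega_j.\tag{6.9}$$

Let $F_Q^{[j]}$ be defined by (6.8) after deleting from $\Gamma$ every gate that involves a position greater than $j$. This map depends only on $Q_1,\ldots,Q_j$. By Lemma 6.3(2), it agrees with $F_Q$ on $\Omega_j$, together with all derivatives.

*Hiding the columns.* Fix an algorithm, and choose $Q$ uniformly at random, independently of the seed. Run the algorithm, answering its $j$th query with $F_Q^{[j]}$, and let $\tilde x_1,\ldots,\tilde x_m\in U$ be its queries.

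The point $\tilde x_j$ depends only on the seed and on $Q_1,\ldots,Q_{j-1}$. Given these, each $Q_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension $l-j+1$. Hence
$$\mathbb E\,\langle Q_i,\tilde x_j\rangle^2\le\frac{4\eta^2}{l-m}\le\frac1{4m^2}\qquad(j\le i\le m).$$
By Markov's inequality and a union bound, with probability at least $3/4$ we have $\tilde x_j\in\Omega_j$ for all $j\le m$.

On this event, induction on $j$ shows that the run against $F_Q$ makes the same queries and receives the same answers. By (6.9), none of its first $m$ queries halves the residual. Averaging over $Q$, we find a matrix $Q$ for which the algorithm succeeds within $m$ queries with probability at most $1/4$. Thus $N(\kappa,h)>m$, and (6.7) completes the proof. □

**Remark 6.4** (1) If (C3) holds with a constant $\kappa_1<1$ in place of $\kappa$, then each step of the modified method multiplies the distance to $x^\star$ by at most $\kappa_1$. For fixed $\kappa_1$, a number of steps logarithmic in $h$ is then enough. Theorem 6.1 shows that no algorithm extends this behavior to all values of $\kappa$.

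(2) The lower bound concerns the class defined by (C3). We do not claim that the maps (6.8) satisfy the stronger center-Lipschitz hypothesis of Corollary 4.2 with $2h_0\le\kappa$.

## 7 Conclusion

For square systems satisfying the conditions (C), the center condition affects the exponent of the cost. Let $\omega(\kappa)=\limsup_{h\to\infty}\ln N(\kappa,h)/\ln h$ be the optimal dimension-free exponent. For all $\kappa\ge\kappa_0$ we have proved

$$0<1-\frac5{\ln\kappa}\le\omega(\kappa)\le1-\frac1{(128\kappa)^2}<1.$$

Thus the linear bound for damped methods can be improved by a power of $h$ for every fixed $\kappa$, and no single exponent below 1 is valid for all $\kappa$. The true order of $1-\omega(\kappa)$, between $\kappa^{-2}$ and $1/\ln\kappa$, is left open, as is a corresponding lower bound under the center-Lipschitz condition itself.
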